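\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}

\title{Uniform V-cycle Convergence of Classical Algebraic Multigrid for Time-Space Caputo-Riesz Fractional Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves multilevel convergence of the classical algebraic multigrid (AMG) method for the fully discrete finite element scheme of one-dimensional time-space Caputo-Riesz fractional diffusion equations. The previous theory covers two grids under a restriction on the step sizes. Firstly, we study the hierarchy generated by alternate-point coarsening, direct interpolation and Galerkin products, where rows that leave the diagonally dominant M-matrix class may receive any nonnegative weights of sum at most one. We show that the interpolation weights on level $k$ are $1/2+\cO(h_k^{2\beta}(\tau^{-\alpha}+d^{-2\beta}))$, in which $h_k$ is the spacing of that level and $d$ the distance to the boundary. Secondly, we prove that the V-cycle with a single damped Jacobi or Gauss-Seidel sweep contracts at a rate independent of the number of levels, both step sizes and both fractional orders, with no step-size restriction. The two-grid estimate holds for every nearest-neighbor splitting, whereas the multilevel estimate does not. Finally, we give an adaptive variant whose setup and cycle each cost $\cO(M\log^2M)$ operations for $M$ unknowns.
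\end{abstract}

\section{Introduction}

Implicit discretizations of space-fractional diffusion equations lead to a dense linear system at every time step, and these systems become ill-conditioned as the spatial mesh is refined. Fast solvers have therefore received much attention, and multigrid methods are among the most successful.

Pang and Sun \cite{PS} combine geometric multigrid (GMG) with the fast Fourier transform (FFT) for a finite difference scheme, and Ahmad et al.\ \cite{ADM} study the V- and W-cycles for such schemes. Jiang and Xu \cite{JX} analyze GMG for finite element (FE) approximations. Chen et al.\ \cite{CBQW} address V-cycle estimates that are uniform in the time step. Borthagaray et al.\ \cite{BNWX} construct a multilevel preconditioner that is robust in the fractional order. Faustmann et al.\ \cite{FHMP} prove uniform contraction of GMG on adaptive meshes. Chen and Deng \cite{CD} and Chen, Cao and Serra-Capizzano \cite{CCS} treat nonlocal problems with Galerkin coarse matrices. In all these works the transfer operators are fixed in advance.

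The classical algebraic multigrid (AMG) method \cite{RS,St} instead computes each interpolation from the current matrix, which in turn depends on all previous interpolations. Xu and Zikatanov \cite[Section 12.5]{XZ} point out that its theory is essentially limited to two levels, and that two-level convergence does not imply multilevel convergence. Multilevel results with matrix-dependent transfers exist for special local problems, such as Reusken's \cite{Re} for convection-diffusion. For fractional diffusion, Yue et al.\ \cite[Theorem 3]{Y1} prove a two-grid estimate for classical AMG, and extend it to multi-term equations in \cite{Y2}. To our knowledge, no estimate independent of the number of levels has been obtained for this method.

We consider the Caputo-Riesz fractional diffusion equation (CR-FDE) of \cite{Y1},
\begin{equation}\label{pde}
 {}_0^CD_t^\alpha u=\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}+f,\qquad x\in\Omega=(a,b),\quad t\in(0,T],
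\end{equation}
with $\alpha\in(0,1)$, $\beta\in(1/2,1)$, homogeneous Dirichlet conditions and given initial data. Let $\tau_n$ and $h$ be the time and space step sizes. The two-grid theorem of \cite{Y1} bounds the contraction factor independently of $\tau_n$ and $h$ under the condition
\begin{equation}\label{restr}
 \frac{\tau_n^\alpha}{h^{2\beta}}>-\frac{2\cos(\beta\pi)\Gamma(4-2\beta)}{3\Gamma(3-\alpha)(3^{3-2\beta}-2^{5-2\beta}+7)} .
\end{equation}
Our main result, Theorem \ref{main}, passes from two grids to the V-cycle with any number of levels, removes \eqref{restr}, and has a constant independent of $\alpha$ and $\beta$. It concerns the alternate-point splitting, at which the strength-of-connection tolerance of \cite{Y1} is aimed. Direct interpolation is used in every row that satisfies the M-matrix hypotheses of the two-grid theory. In any other row we only require nonnegative weights of sum at most one.

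The main new step is Theorem \ref{hier}, which shows that the nonlinear recursion of the Setup phase is stable. Perturbations are passed on from level to level, but they grow no faster than $h_k^{2\beta}(\tau_n^{-\alpha}+d^{-2\beta})$, and Hardy's inequality absorbs errors of this size. The passage from a multilevel decomposition to a contraction estimate is the subspace correction argument of Bramble, Pasciak, Wang and Xu \cite{BPWX}. Comparing a level-dependent refinement rule with a stationary linear one is an idea from subdivision theory \cite{DL,WD}. Here the closeness of the two rules has to be derived from the nonlocal Galerkin recursion.

Section 2 recalls the discrete system and derives two inequalities for its kernel. Section 3 estimates the AMG hierarchy. Section 4 contains the convergence analysis, Section 5 an adaptive method and its cost, and Section 6 concluding remarks.

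\section{Fully discrete finite element system for the CR-FDE}

Throughout, the constants in $\lesssim$, $\gtrsim$, $\simeq$ and $\cO(\cdot)$ are absolute. In particular they do not depend on $\alpha$, $\beta$, $\tau_n$, $h$, $\Omega$ or the level. Functions on $\Omega$ are extended by zero, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\mathbb R)$, and $d(x)=\operatorname{dist}(x,\mathbb R\setminus\Omega)$. We put
\[
 q=2\beta-1\in(0,1),\qquad p=1-q .
\]

\subsection{Reminder about the fractional energy}

Let $|u|_s^2=\frac1{2\pi}\int|\xi|^{2s}|\hat u|^2d\xi$, and let $\cB$ be the symmetric bilinear form with $\cB(u,u)=|u|_\beta^2$. H\"older's inequality gives $|u|_\beta\le\|u\|^{1-\beta}\|u'\|^\beta$. Define
\[
 \gamma=\frac1{2\Gamma(p)\sin(\pi q/2)},\qquad \gamma_0=\frac{\gamma q}{p},\qquad G(x)=\gamma|x|^{-q},\qquad J(x)=G''(x)\quad(x\ne0).
\]
Since $q\le\sin(\pi q/2)\le2q$ and $\frac12\le\Gamma(1+p)\le1$, we have $\frac14\le\gamma_0\le1$ and $0<J(x)\le|x|^{-1-2\beta}$. We use the standard representations
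\begin{equation}\label{rep}
 \cB(u,v)=\iint G(x-y)u'(x)v'(y)\,dx\,dy=\frac12\iint(u(x)-u(y))(v(x)-v(y))J(x-y)\,dx\,dy .
\end{equation}
The first holds for compactly supported Lipschitz functions, because $\hat G(\xi)=|\xi|^{q-1}$. The second holds on $H^\beta(\mathbb R)$; see \cite[Section 3]{DPV}. It also defines $\cB(u,v)$ when $u$ is bounded and Lipschitz and $v$ is Lipschitz with compact support, and then $\cB(1,v)=0$. Moreover,
\begin{equation}\label{disj}
 \cB(u,v)=-\iint u(x)v(y)J(x-y)\,dx\,dy\qquad\text{if }uv\equiv0 .
\end{equation}
The next two lemmas are known; see \cite[(21)]{FHMP} for the first and \cite{BD} for a sharp form of the second.

\begin{Lemma}\label{overlap}
If at each point at most two of the functions $\chi_i$ are nonzero, then
$\|\sum\chi_i\|^2\le2\sum\|\chi_i\|^2$ and $|\sum\chi_i|_\beta^2\le4\sum|\chi_i|_\beta^2$.
\end{Lemma}

\begin{proof}
For fixed $x,y$, at most four of the numbers $\chi_i(x)-\chi_i(y)$ are nonzero. Apply the Cauchy-Schwarz inequality pointwise and use \eqref{rep}.
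\end{proof}

\begin{Lemma}\label{hardy}
If $u\in H^\beta(\mathbb R)$ vanishes outside $\Omega$, then $\int_\Omega u^2d^{-2\beta}\le16|u|_\beta^2$. If $u$ vanishes outside an interval of length $r$, then $\|u\|^2\le8r^{2\beta}|u|_\beta^2$.
\end{Lemma}

\begin{proof}
On odd functions the classical Hardy inequality reads $(4x^2)^{-1}\le-d^2/dx^2$. Since $t\mapsto t^\beta$ is operator monotone (L\"owner-Heinz), odd functions satisfy $\int v^2|x|^{-2\beta}\le4^\beta|v|_\beta^2$. For $u$ vanishing on $x<0$, the choice $v(x)=u(x)-u(-x)$ gives $\int u^2x^{-2\beta}\le8|u|_\beta^2$. Both assertions follow by translation and reflection.
\end{proof}

\subsection{The coefficient matrix}

Let $h=(b-a)/M$ with $M\ge4$, $x_i=a+ih$ and $\Lambda(x)=\max(1-|x|,0)$. Let $V_0$ be the span of the hat functions $\Lambda((x-x_i)/h)$, $1\le i\le M-1$. At time level $n$ the scheme of \cite{Y1} requires the solution of
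\begin{equation}\label{sys}
 C^n_{h\tau}U^n_{h\tau}=G^n_{h\tau},\qquad C^n_{h\tau}=M_h+\frac{\Gamma(3-\alpha)}2\tau_n^\alpha A_h^\beta .
\end{equation}
Here $M_h=\frac h6\operatorname{tridiag}(1,4,1)\ge\frac h3I$, and $A_h^\beta=h^{1-2\beta}(a_{i-j})$ with
\begin{equation}\label{aj}
 a_j=-\frac{\gamma}{p(1+p)}\Big(|j+2|^{1+p}-4|j+1|^{1+p}+6|j|^{1+p}-4|j-1|^{1+p}+|j-2|^{1+p}\Big).
\end{equation}
By \eqref{rep}, every compactly supported Lipschitz function $v$ satisfies
\begin{equation}\label{ell}
 \cB(\Lambda,v)=\int\ell v,\qquad \ell(x)=2G(x)-G(x-1)-G(x+1),
\end{equation}
and two integrations give $a_j=\cB(\Lambda,\Lambda(\cdot-j))$. Multiplying \eqref{sys} by a constant does not affect the methods below, so we work with
\[
 \nu=\frac{2}{\Gamma(3-\alpha)\tau_n^\alpha}\simeq\tau_n^{-\alpha},\qquad C_0=\nu M_h+A_h^\beta .
\]
This is the matrix of the form $\cA(u,v)=\nu(u,v)+\cB(u,v)$ on $V_0$, whose norm is denoted by $\|\cdot\|_\cA$. Condition \eqref{restr} says exactly that the first off-diagonal of $C_0$ is negative.

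\subsection{Characterizations of the stiffness kernel}

The function $\ell$ is even and has integral zero. On $(1,\infty)$ it is negative, and $|\ell|$ is decreasing and convex, being a second difference of $G$. Hence $\sum_ja_j=0$, and for $j\ge2$ the numbers $-a_j$ are positive and decreasing. Put $\ell^-=\max(-\ell,0)$ and
\[
 H_0=\int_0^{1/2}\big(G(x)-G(1-x)\big)dx=\frac\gamma p(2^q-1),\qquad
 H_1=\int_1^2|\ell|=\frac\gamma p(3-3\cdot2^p+3^p).
\]
Then $H_0\simeq1$, $\int_1^\infty|\ell|=2^pH_0$ and $a_0=2^{2+p}H_0/(1+p)\simeq1$.

\begin{Lemma}\label{numbers}
We have $\displaystyle -a_1\ge\frac65\frac{\gamma_0}{1+p}$, $\displaystyle H_0\le\frac75\frac{\gamma_0}{1+p}$ and $\displaystyle H_1\le\frac{11}5\frac{\gamma_0}{1+p}$. In particular $-a_1\simeq1$.
\end{Lemma}

\begin{proof}
By \eqref{aj}, $-a_1=\gamma n_1(p)/(p(1+p))$ with $n_1(p)=3^{1+p}-2^{3+p}+7$ and $n_1(1)=0$. The derivative $n_1''$ changes sign once, from negative to positive. Therefore on $[0,1]$
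\[
 n_1'\le\max(n_1'(0),n_1'(1))=9\ln3-16\ln2<-\tfrac65,
\]
and so $n_1(p)\ge\frac65q$.

The function $(2^q-1)/q$ is convex on $[0,1]$ with end values $\ln2$ and $1$. Hence $(1+p)(2^q-1)/q\le(2-q)(0.7+0.3q)\le1.4$.

Finally, let $n_2(p)=3-3\cdot2^p+3^p$, so that $n_2(1)=0$. The maximum of $-n_2'$ on $\mathbb R$ is attained where $(3/2)^{p_*}=3\ln^22/\ln^23<\sqrt{3/2}$. Thus $p_*<1/2$, and the maximum equals $3\ln2\,(1-\ln2/\ln3)2^{p_*}<1.1$. It follows that $H_1\le1.1\gamma_0\le2.2\gamma_0/(1+p)$.
\end{proof}

For $m\ge1$ let $Y_m$ be the set of odd multiples of $2^{-m}$, and let $\Lambda_{m,y}(x)=\Lambda(2^m(x-y))$. The supports of the functions $\Lambda_{m,y}$, $y\in Y_m$, tile every interval with integer endpoints. Define
\begin{equation}\label{Xi}
 \Xi(x)=\ell(x)\big(\Lambda'(x-1)-\Lambda'(x+1)\big)+\big(\ell(x-1)-\ell(x+1)\big)\Lambda'(x).
\end{equation}
The following inequalities measure how strongly errors in earlier interpolation weights affect the row sums and the left-right balance of a coarse matrix. What matters is that both factors, $3/4$ and $65/72$, are less than one.

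\begin{Lemma}\label{kernel}
We have $\int|\ell|\lesssim1$ and
\begin{align}
 \sum_{y\in Y_m}\int\Lambda_{m,y}\,\ell^-&\le\frac34a_0\qquad(m\ge1),\label{k1}\\
 \sum_{m\ge1}2^{1-2m}\sum_{y\in Y_m}\Big|\int\Lambda_{m,y}\,\Xi\Big|&\le\frac{65}{72}\cdot4|a_1| .\label{k2}
\end{align}
\end{Lemma}

\begin{proof}
If $F$ is convex and integrable on the interior of the support $T$ of $\Lambda_{m,y}$, then
\begin{equation}\label{fejer}
 \int\Lambda_{m,y}F\le\frac12\int_TF .
\end{equation}
Indeed, $F(y+s)+F(y-s)$ is nondecreasing in $s\in(0,2^{-m})$, while $1-2^ms$ is decreasing with mean $1/2$. So Chebyshev's integral inequality applies.

On $(0,1)$ we have $\ell^-(x)\le\max(G(1-x)-G(x),0)$, since $G(1+x)\le G(x)$. This majorant is convex and has integral $H_0$. On $(1,\infty)$ the function $\ell^-$ is itself convex and has integral $2^pH_0$. Thus $\int|\ell|=2\int\ell^-\lesssim1$. By \eqref{fejer} and evenness, the left side of \eqref{k1} is at most
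\[
 (1+2^p)H_0=\frac{(1+p)(1+2^{-p})}4a_0\le\frac{(1+p)(2-p/2)}4a_0\le\frac34a_0 .
\]

The function $\Xi$ is even and vanishes for $|x|>2$. It equals $|\ell|$ on $(1,2)$ and $\Phi(x)-|\ell(1+x)|$ on $(0,1)$, where
\[
 \Phi(x)=\ell(x)-\ell(1-x)=3\big(G(x)-G(1-x)\big)-\big(G(1+x)-G(2-x)\big).
\]
The function $\Phi$ is odd about $1/2$, so it contributes nothing for $m=1$. On $(0,1/2)$, convexity of $G$ gives $0\le G(1+x)-G(2-x)\le G(x)-G(1-x)$. Hence $|\Phi|\le3|G(x)-G(1-x)|$ on $(0,1)$. This majorant is convex on each half of $(0,1)$ and has integral $6H_0$.

By \eqref{fejer}, the inner sum in \eqref{k2} is therefore at most $2H_1$ for $m=1$, and at most $2H_1+6H_0$ for $m\ge2$. Since $\sum_{m\ge2}2^{1-2m}=1/6$, Lemma \ref{numbers} bounds the whole sum by
\[
 \frac43H_1+H_0\le\frac{13}3\frac{\gamma_0}{1+p}\le\frac{65}{72}\cdot4|a_1| .\qedhere
\]
\end{proof}

\section{Estimation of the classical AMG hierarchy}

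Level $k$ has a node set $X_k$ and a matrix $C_k=(c^k_{yz})_{y,z\in X_k}$, with diagonal $D_k$ and row sums $s^k_y$. We start from $X_0=\{x_1,\dots,x_{M-1}\}$.

\begin{Definition}
Row $y$ of $C_k$ is \emph{admissible} if $s^k_y\ge0$, its off-diagonal entries are nonpositive, and those coupling $y$ to its left and right neighbors in $X_k$ are negative.
\end{Definition}

\begin{Algorithm}\label{alg1} The classical AMG method for \eqref{sys}.
\begin{description}
\item[Step 1] Setup phase. For $k=0,\dots,L-1$:
\begin{description}
\item[1.1] Split $X_k$ into C-points $X_{k+1}$ and F-points $F_k$, so that for each $y\in F_k$ the set $\mathcal N_y$ of its left and right neighbors that are C-points is nonempty.
\item[1.2] If the row of $y\in F_k$ is admissible, use the direct interpolation \cite{St}
\begin{equation}\label{direct}
 w_{yz}=-\frac{\sum_{z'\ne y}c^k_{yz'}}{\sum_{z'\in\mathcal N_y}c^k_{yz'}}\cdot\frac{c^k_{yz}}{c^k_{yy}},\qquad z\in\mathcal N_y .
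\end{equation}
Otherwise take any weights $w_{yz}\ge0$, $z\in\mathcal N_y$, of sum at most one.
\item[1.3] Let $P_k$ be the identity at C-points and have these weights at F-points. Set $C_{k+1}=P_k^TC_kP_k$.
\end{description}
\item[Step 2] Solve phase. Apply the V($\varrho_1,\varrho_2$)-cycle, $\varrho_1+\varrho_2\ge1$, with relaxation operators $I-W_k^{-1}C_k$ for $k<L$ and an exact solve on level $L$. The matrices $W_k$ may differ between pre- and post-smoothing.
\end{description}
\end{Algorithm}

The splitting is called \emph{alternate} if on each level $X_{k+1}$ consists of every second point of $X_k$, with either parity. Then $X_k=\Omega\cap\mathbb L_k$ for nested lattices $\mathbb L_k$ of spacing $h_k=2^kh$. We write $\Lambda^k_z(x)=\Lambda((x-z)/h_k)$ for $z\in\mathbb L_k$.

\begin{Remark}
The two-grid theory of \cite{Y1} applies \eqref{direct} only to admissible rows, so the second case in Step 1.2 just completes the definition of the method. One may, for example, give the weight $1/2$ to each point of $\mathcal N_y$. The grid complexities $1.975$ and $1.993$ reported in \cite{Y1} for $M=512$ and $M=2048$ are those of the alternate splitting continued down to seven unknowns, namely $1009/511$ and $4079/2047$.
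\end{Remark}

For $y\in F_k$ put $\epsilon_y=1-\sum_zw_{yz}$. Then $0\le\epsilon_y\le1$, and $\epsilon_y=s^k_y/c^k_{yy}$ if the row is admissible. The coarse basis functions are
\[
 \phi^0_z(x)=\Lambda((x-z)/h),\qquad \phi^{k+1}_z=\phi^k_z+\sum_{y\in F_k:\ z\in\mathcal N_y}w_{yz}\phi^k_y .
\]
Let $V_k=\operatorname{span}\{\phi^k_z\}$ and $\psi_k=\sum_{z\in X_k}\phi^k_z$. Then $c^k_{yz}=\cA(\phi^k_y,\phi^k_z)$ and $s^k_z=\cA(\psi_k,\phi^k_z)$.

\begin{Lemma}\label{basis}
For any splitting in Step 1.1, the following hold.
\begin{enumerate}
\item $\phi^k_z\ge0$, $\phi^k_z(z)=1$, and $\phi^k_z$ vanishes outside the open interval between the two neighbors of $z$ in $X_k\cup\{a,b\}$.
\item $\psi_{k+1}=\psi_k-\sum_{y\in F_k}\epsilon_y\phi^k_y$ and $0\le\psi_k\le1$.
\item If $v\in V_{k+1}$ and $y\in F_k$, then $v(y)=\sum_zw_{yz}v(z)$.
\item $c^k_{yz}\le0$ for distinct non-neighboring $y,z$, and $C_k\le4D_k$.
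\end{enumerate}
\end{Lemma}

\begin{proof}
The first three statements follow by induction from the definition of $\phi^{k+1}_z$. The fourth follows from the first, \eqref{disj} and Lemma \ref{overlap}.
\end{proof}

The deviation from linear interpolation will be measured by
\[
 \mu_k(x)=h_k^{2\beta}\big(\nu+d(x)^{-2\beta}\big),\qquad x\in\Omega .
\]

\begin{Theorem}\label{hier}
There are absolute constants $K\ge1$ and $0<\delta\le\min(10^{-6},1/(10K))$ with the following property. For the alternate splitting, let $0\le k\le L$, $z\in X_k$ and $\mu:=\mu_k(z)\le\delta$. Then
\begin{enumerate}
\item $z\pm h_k\in X_k$, and row $z$ of $C_k$ is admissible;
\item $|w_{z,z\pm h_k}-\frac12|\le K\mu$ if $z\in F_k$;
\item $\|\phi^k_z-\Lambda^k_z\|_\infty+h_k^{\beta-1/2}|\phi^k_z-\Lambda^k_z|_\beta\le K\mu$;
\item $|h_k^{2\beta-1}c^k_{z,z+jh_k}-a_j|\le K\mu$ whenever $z+jh_k\in X_k$.
\end{enumerate}
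\end{Theorem}

\begin{proof}
Let $K_1,K_2\ge1$ be constants to be chosen, and $Q=K_1+K_2$. Let $\delta\le10^{-6}$ satisfy $Q^2\delta\le1$, with $Q\delta$ smaller than an absolute constant specified below. In this proof the implied constants do not depend on $K_1$, $K_2$ or $\delta$. Put
\[
 \eta^k_z=\frac{c^k_{z,z+h_k}-c^k_{z,z-h_k}}{2(c^k_{z,z+h_k}+c^k_{z,z-h_k})} .
\]
We show by induction on $k$ that, for every $z\in X_k$ with $\mu_k(z)\le\delta$, statement 1 holds and
\begin{equation}\label{ind}
 s^k_z/c^k_{zz}\le K_1\mu_k(z),\qquad |\eta^k_z|\le K_2\mu_k(z).
\end{equation}
Assume this on all levels below $k$. For $k=0$ nothing is assumed, and the sums over $m$ below are empty. The argument has six steps.

\emph{Step 1. Localization.} The change of variable $x\mapsto(x-z)/h_k$ multiplies $\cA$ by a constant and replaces $\nu$ by $\nu h_k^{2\beta}$. It changes neither the weights nor the values of $\mu_0,\dots,\mu_k$. So we may assume $z=0$ and $h_k=1$, and we drop the superscript $k$. Then $\nu\le\mu$ and $d(0)\ge\mu^{-1/2}\ge1000$. With $R=\lfloor d(0)/100\rfloor$ we have
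\begin{equation}\label{small}
 R\ge10,\qquad R^{-2\beta}\lesssim\mu,\qquad Q^2\mu^2\le\mu .
\end{equation}
Since $0.99^{-2}<1.03$, for $|y|\le R$ and $1\le m\le k$,
\begin{equation}\label{window}
 \mu_{k-m}(y)\le1.03\cdot2^{-2\beta m}\mu\le1.03\cdot2^{-m}\mu\le\delta .
\end{equation}
The F-points of level $k-m$ in $[-R,R]$ form the set $Y_m'=Y_m\cap[-R,R]$. For $y\in Y_m'$ write $y^\pm=y\pm2^{-m}$ and $\eta_y=\eta^{k-m}_y$. The induction hypothesis and \eqref{direct} give $|\eta_y|\le1/2$ and
\begin{equation}\label{wts}
 w_{y,y^\pm}=(1-\epsilon_y)(\tfrac12\pm\eta_y),\quad
 \epsilon_y\le1.03K_12^{-2\beta m}\mu,\quad |\eta_y|\le1.03K_22^{-2\beta m}\mu .
\end{equation}

\emph{Step 2. Expansion in the standard hierarchical basis.} Let $v\in V_k$ with $0\le v\le1$, and let $\Pi v$ be its piecewise linear interpolant at the integers. As $v$ is piecewise linear on the finest mesh,
\begin{equation}\label{expand}
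 v-\Pi v=\sum_{m=1}^k\sum_{y\in Y_m'}\zeta_y(v)\Lambda_{m,y}\quad\text{on }[-R,R],\qquad \zeta_y(v)=v(y)-\tfrac12\big(v(y^-)+v(y^+)\big).
\end{equation}
By Lemma \ref{basis} and \eqref{wts},
\begin{equation}\label{surplus}
 \zeta_y(v)=\eta_y\big(v(y^+)-v(y^-)\big)-\epsilon_y\bar v_y,\qquad
 \bar v_y=(\tfrac12-\eta_y)v(y^-)+(\tfrac12+\eta_y)v(y^+)\in[0,1].
\end{equation}
Thus $|\zeta_y(v)|\lesssim2^{-2\beta m}Q\mu$. Let $T\subset[-R,R]$ be an interval with integer endpoints and length at most $4$. Restricted to $T$, the $m$-th layer of \eqref{expand} has $L^2$ norm $\lesssim2^{-2\beta m}Q\mu$, and its derivative has $L^2$ norm $\lesssim2^{m-2\beta m}Q\mu$. So its seminorm $|\cdot|_\beta$ is $\lesssim2^{-\beta m}Q\mu$. Summing over $m$ and using $\beta>1/2$, we obtain
\begin{equation}\label{close}
 \max_{[-R,R]}|v-\Pi v|+\big|(v-\Pi v)1_T\big|_\beta\lesssim Q\mu .
\end{equation}

For $|j|\le R-1$ write $\phi_j=\Lambda_j+e_j$, where $\Lambda_j=\Lambda(\cdot-j)=\Pi\phi_j$. The function $e_j$ is supported in $[j-1,j+1]$, so \eqref{close} gives
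\begin{equation}\label{ej}
 \|e_j\|_\infty+|e_j|_\beta\lesssim Q\mu .
\end{equation}
By \eqref{small}, both $\nu(\phi_0,\phi_j)$ and $\cB(e_0,e_j)$ are $\cO(\mu)$. Hence \eqref{ell} yields
\begin{equation}\label{entries}
 c_{0j}=a_j+\int\ell e_j+\int\ell(\cdot-j)e_0+\cO(\mu)=a_j+\cO(Q\mu).
\end{equation}
For $|j|\ge R$, both $c_{0j}$ and $a_j$ are $\cO(\mu)$ by \eqref{disj} and \eqref{small}. We take $Q\delta$ so small that the last error term in \eqref{entries} is at most $|a_1|/2$. Then $c_{0,\pm1}<0$, $|c_{0,\pm1}|\simeq1$ and $c_{00}\simeq1$.

\emph{Step 3. Upper bound for the row sum.} Let $g=1-\psi_k$, so that $0\le g\le1$ on $\mathbb R$. This function vanishes at the integers in $[-R,R]$. Hence $g_{\rm in}=g1_{[-R,R]}$ and $g_{\rm out}=g-g_{\rm in}$ are Lipschitz, and
\begin{equation}\label{rowsum}
 s_0=\nu(\psi_k,\phi_0)-\cB(g_{\rm out},\phi_0)-\cB(g_{\rm in},e_0)-\int\ell g_{\rm in} .
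\end{equation}
The first two terms are nonnegative and $\cO(\mu)$, by \eqref{disj} and \eqref{small}. This uses only $0\le\psi_k\le1$, so the weights chosen outside $[-R,R]$ play no further role.

Apply Step 2 to $v=\psi_k$, for which $\Pi v=1$ on $[-R,R]$. This gives $\|g_{\rm in}\|_\infty+|g1_{[-2,2]}|_\beta\lesssim Q\mu$. In the third term of \eqref{rowsum}, treat the part of $g_{\rm in}$ on $[-2,2]$ by the Cauchy-Schwarz inequality and the rest by \eqref{disj}. With \eqref{ej}, this term is $\cO(Q^2\mu^2)=\cO(\mu)$.

Moreover $|\psi_k(y^+)-\psi_k(y^-)|\lesssim Q\mu$. So \eqref{wts}--\eqref{surplus} imply
\[
 0\le g_{\rm in}\le1.03K_1\mu\sum_{m=1}^k2^{-m}\sum_{y\in Y_m'}\Lambda_{m,y}+\cO(\mu).
\]
By \eqref{k1}, we get $-\int\ell g_{\rm in}\le\int\ell^-g_{\rm in}\le1.03\cdot\frac34a_0K_1\mu+\cO(\mu)$. Dividing \eqref{rowsum} by $c_{00}=a_0+\cO(Q\mu)$ and using \eqref{small}, we arrive at
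\begin{equation}\label{close1}
 s_0/c_{00}\le0.8K_1\mu+\cO(\mu).
\end{equation}

\emph{Step 4. Sign of the row sum.} If $k=0$, then $g_{\rm in}=0$ and \eqref{rowsum} gives $s_0\ge0$. Let $k\ge1$, and mark quantities of level $k-1$ by a tilde. The rows $0$ and $\pm\frac12$ of that level are admissible by \eqref{window}. Lemma \ref{basis} gives
\[
 s_0=\tilde s_0+\sum_{y=\pm1/2}w_{y0}\tilde s_y-\sum_{y\in F_{k-1}}\epsilon_y\cA(\tilde\phi_y,\phi_0).
\]
For $y\ne\pm\frac12$ we have $\tilde\phi_y\phi_0\equiv0$, and so $\cA(\tilde\phi_y,\phi_0)\le0$. For $y=\pm\frac12$,
\[
 \epsilon_y\cA(\tilde\phi_y,\phi_0)=\epsilon_y\big(\tilde c_{y0}+w_{y0}\tilde c_{yy}+w_{-y,0}\tilde c_{y,-y}\big)\le\epsilon_yw_{y0}\tilde c_{yy}=w_{y0}\tilde s_y .
\]
Hence $s_0\ge\tilde s_0\ge0$. Together with $c_{0,\pm1}<0$ and Lemma \ref{basis}, this shows that row $0$ is admissible.

\emph{Step 5. The left-right balance.} Let $j\in\{-1,0,1\}$ and $y\in Y_m'$. By \eqref{ej},
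\[
 \phi_j(y^+)-\phi_j(y^-)=2^{1-m}\Lambda_j'(y)+\cO(Q\mu).
\]
So \eqref{small}, \eqref{wts} and \eqref{surplus} give $\zeta_y(\phi_j)=2^{1-m}\eta_y\Lambda_j'(y)+\cO(2^{-m}K_1\mu)$. Since $\Lambda_j'$ is constant on the interior of the support of $\Lambda_{m,y}$, we obtain almost everywhere
\[
 e_j=\Lambda_j'F+\cO(K_1\mu),\qquad F=\sum_{m=1}^k2^{1-m}\sum_{y\in Y_m'}\eta_y\Lambda_{m,y} .
\]
Substituting this into \eqref{entries} and recalling \eqref{Xi} yields $c_{01}-c_{0,-1}=\int\Xi F+\cO(K_1\mu)$. By \eqref{wts} and \eqref{k2},
\[
 \Big|\int\Xi F\Big|\le1.03\cdot\frac{65}{72}\cdot4|a_1|K_2\mu\le0.93\cdot4|a_1|K_2\mu .
\]
Dividing by $2(c_{01}+c_{0,-1})=4a_1+\cO(Q\mu)$ and using \eqref{small}, we find
\begin{equation}\label{close2}
 |\eta^k_0|\le0.93K_2\mu+\cO(K_1\mu).
\end{equation}

\emph{Step 6. Choice of constants.} Let $c\ge1$ bound the implied constants in \eqref{close1} and \eqref{close2}. Choose $K_1=5c$, then $K_2=15cK_1$, and then $\delta$ as required above. Since $0.93+1/15<1$, we obtain \eqref{ind} on level $k$, and the induction is complete.

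Statement 2 follows from \eqref{ind} and \eqref{direct}. Statements 3 and 4 were obtained in Step 2, with $K$ an absolute multiple of $Q$. Finally we decrease $\delta$ so that $K\delta\le1/10$.
\end{proof}

We call the nodes of $Z_k=\{z\in X_k:\mu_k(z)\le\delta\}$ \emph{regular}. On a level with $\nu h_k^{2\beta}\le\delta/2$, all nodes at distance at least $2h_k/\delta$ from $\partial\Omega$ are regular. On such a level, the second case of Step 1.2 can therefore occur only in a bounded number of rows.

Recall that $z$ depends strongly on $y\ne z$ if $-c^k_{zy}\ge\theta\max_{y'\ne z}(-c^k_{zy'})$.

\begin{Corollary}
Let $a_2/a_1<\theta<1$ and use the alternate splitting. There is an absolute $c>0$ such that, on every level, each node with $\mu_k(z)\le c\min(\theta-a_2/a_1,1-\theta)$ depends strongly on exactly its two neighbors.
\end{Corollary}

\begin{proof}
Use statement 4 of Theorem \ref{hier}, $|a_1|\simeq1$, and $|a_j|\le|a_2|$ for $|j|\ge2$.
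\end{proof}

The tolerance $\theta=c_{13}/c_{12}+\epsilon_0$ proposed in \cite{Y1}, computed from the first row of $C_0$, exceeds $a_2/a_1$ under \eqref{restr}. When it is below one, the corollary shows that it has the intended effect in these rows on all coarse levels as well.

\section{Convergence analysis of the V-cycle}

We identify $v\in V_k$ with its vector of values on $X_k$ and write
\[
 \|v\|_{D_k}^2=\sum_{z\in X_k}c^k_{zz}v(z)^2,\qquad r_k(u)=\sup_{0\ne t\in V_k}\frac{\cA(t,u)}{\|t\|_{D_k}} .
\]
Let $E$ be the error operator of one cycle. The relaxations are assumed to satisfy, for some $\sigma\in(0,1]$ and all $k<L$,
\begin{equation}\label{smooth}
 W_k+W_k^T-C_k\ge\sigma D_k,\qquad \|D_k^{-1/2}W_kD_k^{-1/2}\|_2\le\sigma^{-1}.
\end{equation}

\begin{Lemma}\label{smoothers}
For any splitting in Step 1.1, damped Jacobi relaxation with $0<\omega<1/2$ satisfies \eqref{smooth} with $\sigma=\min(\omega,2/\omega-4)$. Gauss-Seidel relaxation in any ordering satisfies it with $\sigma=1/8$.
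\end{Lemma}

\begin{proof}
For Jacobi relaxation, $W_k=D_k/\omega$ and $C_k\le4D_k$. For Gauss-Seidel relaxation, $W_k+W_k^T-C_k=D_k$. Write $D_k^{-1/2}C_kD_k^{-1/2}=I+N_1+N_2$, where $N_1$ contains the entries between neighbors. These entries have modulus at most one, so any matrix formed from some of them has norm at most $2$. Since $\|N_1+N_2\|_2\le3$, we get $\|N_2\|_2\le5$. The entries of $N_2$ are nonpositive, so deleting some of them does not increase its norm. Hence $\|D_k^{-1/2}W_kD_k^{-1/2}\|_2\le8$.
\end{proof}

Larger damping parameters are also covered, provided $\omega\,\rho(D_k^{-1}C_k)$ stays uniformly below $2$. The next lemma is a version of the argument in \cite{BPWX}.

\begin{Lemma}\label{abstract}
Assume \eqref{smooth}, and let $\varrho=\max(\varrho_1,\varrho_2)$. Suppose that for each $u\in V_0$ there are $v_k\in V_k$ with $v_0=u$ and
\begin{equation}\label{dec}
 \sum_{k=0}^{L-1}\Big(\|v_k-v_{k+1}\|_{D_k}^2+r_k(v_{k+1})^2\Big)+\|v_L\|_\cA^2\le K_*\|u\|_\cA^2 .
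\end{equation}
Then $\|E\|_\cA^2\le1-\sigma^3/(2\varrho K_*)$. If $v_L=0$ for every $u$, the same bound holds when the solve on level $L$ is omitted.
\end{Lemma}

\begin{proof}
A relaxation on level $k$ replaces the error $e$ by $e-t$, where $t\in V_k$ satisfies $v^TW_kt=\cA(e,v)$ for all $v\in V_k$. Thus
\begin{equation}\label{drop}
 \|e\|_\cA^2-\|e-t\|_\cA^2=t^T(W_k+W_k^T-C_k)t\ge\sigma\|t\|_{D_k}^2 .
\end{equation}
The coarsest solve subtracts the $\cA$-orthogonal projection of $e$ onto $V_L$. The $\cA$-adjoint of $E$ is the cycle with pre- and post-smoothing interchanged and the $W_k$ transposed. Since \eqref{smooth} is invariant under transposition, we may assume $\varrho=\varrho_1$. By \eqref{drop} we may then discard the post-smoothing.

Let $e_k$ be the error on arrival at level $k$, with $e_0=u$. Let $t_{k,1},\dots,t_{k,\varrho}$ be the corrections on level $k<L$, and $t_L$ the coarsest correction. Then
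\[
 \Delta:=\|u\|_\cA^2-\|Eu\|_\cA^2\ge\sigma\sum_{k,i}\|t_{k,i}\|_{D_k}^2+\|t_L\|_\cA^2 .
\]
Telescoping, \eqref{smooth} and \eqref{dec} give
\begin{align*}
 \|u\|_\cA^2&=\sum_{k<L}\Big(\cA(e_k,v_k-v_{k+1})+\cA(e_k-e_{k+1},v_{k+1})\Big)+\cA(e_L,v_L)\\
 &\le\sum_{k<L}\Big(\sigma^{-1}\|t_{k,1}\|_{D_k}\|v_k-v_{k+1}\|_{D_k}+r_k(v_{k+1})\sum_i\|t_{k,i}\|_{D_k}\Big)+\|t_L\|_\cA\|v_L\|_\cA\\
 &\le(2\varrho\sigma^{-3}\Delta)^{1/2}K_*^{1/2}\|u\|_\cA .
\end{align*}
This is the asserted bound. If $v_L=0$, the correction $t_L$ is not needed.
\end{proof}

\begin{Lemma}\label{stable}
For the alternate splitting, \eqref{dec} holds with an absolute constant $K_*$ and with $v_k\in\operatorname{span}\{\phi^k_z:z\in Z_k\}$ for $k\ge1$.
\end{Lemma}

\begin{proof}
For $1\le k\le L$, define $u_k$ by $\hat u_k=\hat u\,1_{\{h_k|\xi|\le1\}}$. Let $\tilde u_k$ be its piecewise linear interpolant on $\mathbb L_k$, and set
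\[
 v_k=\sum_{z\in Z_k}u_k(z)\phi^k_z,\qquad \Theta_k^2=h_k^{-2\beta}\|u-v_k\|^2+|u_k-v_k|_\beta^2 .
\]
We first show that
\begin{equation}\label{Theta}
 \sum_{k=1}^L\Theta_k^2\lesssim\|u\|_\cA^2,\qquad \|v_k\|\lesssim\|u\| .
\end{equation}
Summing geometric series for each fixed $\xi$ gives
\begin{equation}\label{fourier}
 \sum_k\Big(h_k^{-2\beta}\|u-u_k\|^2+h_k^{4-2\beta}|u_k|_2^2+h_k^{2\beta}|u_k|_{2\beta}^2\Big)\le6|u|_\beta^2 .
\end{equation}
The interpolation estimates $\|u_k-\tilde u_k\|\le h_k^2|u_k|_2$ and $|u_k-\tilde u_k|_\beta\le h_k^{2-\beta}|u_k|_2$ then yield
\begin{equation}\label{interp}
 \sum_k\Big(h_k^{-2\beta}\|u-\tilde u_k\|^2+|u_k-\tilde u_k|_\beta^2\Big)\lesssim|u|_\beta^2,\qquad \|\tilde u_k\|\le2\|u\| .
\end{equation}

Put $\bar\mu_k=\min(1,\mu_k)$ in $\Omega$ and $\bar\mu_k=1$ elsewhere. We have $v_k-\tilde u_k=\sum_{z\in\mathbb L_k}u_k(z)\chi_z$, where $\chi_z=\phi^k_z-\Lambda^k_z$ for $z\in Z_k$ and $\chi_z=-\Lambda^k_z$ otherwise. In the first case use Theorem \ref{hier}, and in the second use $\bar\mu_k(z)>\delta$. In both cases
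\[
 \|\chi_z\|^2+h_k^{2\beta}|\chi_z|_\beta^2\lesssim h_k\bar\mu_k(z)^2 .
\]
For $|x-z|\le h_k$ we have $d(x)\le2\max(d(z),h_k)$, and hence $\bar\mu_k(z)\le4\bar\mu_k(x)$. Also $h_ku_k(z)^2\le4\int_z^{z+h_k}\tilde u_k^2$. By Lemma \ref{overlap},
\begin{equation}\label{pert}
 \|v_k-\tilde u_k\|^2+h_k^{2\beta}|v_k-\tilde u_k|_\beta^2\lesssim\|\bar\mu_k\tilde u_k\|^2\lesssim\|\bar\mu_ku\|^2+\|u-\tilde u_k\|^2 .
\end{equation}
In particular $\|v_k\|\lesssim\|u\|$. For $x\in\Omega$, split the sum below according to whether $\mu_k(x)\le1$. Both parts are geometric series, and
\[
 \sum_kh_k^{-2\beta}\bar\mu_k(x)^2\le4\big(\nu+d(x)^{-2\beta}\big).
\]
Lemma \ref{hardy} now gives $\sum_kh_k^{-2\beta}\|\bar\mu_ku\|^2\lesssim\|u\|_\cA^2$. With \eqref{interp} and \eqref{pert}, this proves \eqref{Theta}.

Next we estimate the differences in \eqref{dec}. Let $1\le k<L$. If $z\in Z_{k+1}$, then $z$ and $z\pm h_k$ lie in $Z_k$ by \eqref{window}. So $v=v_k-v_{k+1}$ is a combination of regular basis functions of level $k$. For these, Theorem \ref{hier} gives $c^k_{zz}\lesssim h_k^{1-2\beta}$ and $\|\phi^k_z-\Lambda^k_z\|_\infty\le1/10$. The bound on the mass matrix and Lemma \ref{overlap} imply
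\[
 \|v\|\ge\Big(\frac1{\sqrt3}-\frac15\Big)\Big(h_k\sum_{z\in Z_k}v(z)^2\Big)^{1/2}.
\]
Therefore $\|v\|_{D_k}^2\lesssim h_k^{-2\beta}\|v\|^2\lesssim\Theta_k^2+\Theta_{k+1}^2$. On the finest level,
\[
 \|u-v_1\|_{D_0}^2\lesssim(\nu+h^{-2\beta})\|u-v_1\|^2\lesssim\nu\|u\|^2+\Theta_1^2 .
\]

We turn to $r_k(v_{k+1})$. Every basis function of level $k$, regular or not, is supported in an interval of length $2h_k$. By Lemmas \ref{overlap} and \ref{hardy}, each $t\in V_k$ satisfies $\|t\|\lesssim h_k^\beta\|t\|_{D_k}$ and $|t|_\beta\le2\|t\|_{D_k}$. Write
\[
 \cA(t,v_{k+1})=\nu(t,v_{k+1})+\cB(t,u_{k+1})+\cB(t,v_{k+1}-u_{k+1}),
\]
and use $|\cB(t,u_{k+1})|\le\|t\|\,|u_{k+1}|_{2\beta}$. This gives
\[
 r_k(v_{k+1})^2\lesssim\nu^2h_k^{2\beta}\|v_{k+1}\|^2+h_k^{2\beta}|u_{k+1}|_{2\beta}^2+\Theta_{k+1}^2 .
\]
If $\nu h_k^{2\beta}>1$, then $Z_{k+1}=\emptyset$ and $v_{k+1}=0$. Hence the first terms sum to $\cO(\nu\|u\|^2)$. The others are summed by \eqref{fourier} and \eqref{Theta}.

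Finally, $\|v_L\|_\cA^2\lesssim\nu\|u\|^2+|u|_\beta^2+\Theta_L^2\lesssim\|u\|_\cA^2$, which completes the proof.
\end{proof}

\begin{Theorem}\label{main}
There is an absolute constant $K_0$ with the following property. Let $\alpha\in(0,1)$, $\beta\in(1/2,1)$, $\tau_n>0$, $h$ and $L\ge1$ be arbitrary. Then Algorithm \ref{alg1}, with the alternate splitting and relaxations satisfying \eqref{smooth}, obeys
\[
 \|E\|_\cA\le\sqrt{1-\frac{\sigma^3}{K_0\max(\varrho_1,\varrho_2)}} .
\]
In particular, the V(0,1)-cycle with Gauss-Seidel relaxation, or with Jacobi relaxation and $\omega=2/5$, has a contraction factor bounded by an absolute constant less than one.
\end{Theorem}

\begin{proof}
Combine Lemmas \ref{smoothers}, \ref{abstract} and \ref{stable}.
\end{proof}

For two grids, the assumption on the splitting is unnecessary.

\begin{Theorem}\label{two}
If $L=1$, the conclusion of Theorem \ref{main} holds for every splitting allowed in Step 1.1.
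\end{Theorem}

\begin{proof}
Let $u\in V_0$ and $v_1=\sum_{z\in X_1}u(z)\phi^1_z$. Since $\sum_ja_j=0$,
\begin{equation}\label{graph}
 |u|_\beta^2=\tfrac12h^{1-2\beta}\sum_{i\ne j,\ i,j\in\mathbb Z}|a_{i-j}|\big(u(x_i)-u(x_j)\big)^2 .
\end{equation}
The terms with $|i-j|=1$ give $h^{1-2\beta}\sum_i(u(x_{i+1})-u(x_i))^2\lesssim|u|_\beta^2$. The terms with one node outside $\Omega$, together with $M_h\ge\frac h3I$, give $\sum_ys^0_yu(y)^2\lesssim\|u\|_\cA^2$. At an F-point, Jensen's inequality yields
\[
 (u-v_1)(y)^2\le\epsilon_yu(y)^2+\sum_zw_{yz}\big(u(y)-u(z)\big)^2 .
\]
If \eqref{restr} holds, then all rows are admissible, $c^0_{yy}\epsilon_y=s^0_y$ and $c^0_{yy}\lesssim h^{1-2\beta}$. If it fails, then $c^0_{yy}\lesssim\nu h$. In both cases $\|u-v_1\|_{D_0}\lesssim\|u\|_\cA$. Since $C_0\le4D_0$, it follows that $r_0(v_1)\le2\|v_1\|_\cA\lesssim\|u\|_\cA$. Now apply Lemma \ref{abstract}.
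\end{proof}

This freedom is lost in the multilevel case, so Theorem \ref{main} cannot be stated for an arbitrary splitting.

\begin{Theorem}\label{lower}
Let $\Omega=(0,1)$ and $M=3^L+1$. On each level, divide the nodes into consecutive triples and take the middle points as C-points. Under \eqref{smooth},
\[
 1-\|E\|_\cA^2\lesssim\sigma^{-1}(\varrho_1+\varrho_2)(1+\nu)\,h^{2\beta-1-\log_32}.
\]
Thus for fixed $\tau_n$ and $\beta>(1+\log_32)/2\approx0.8155$, the contraction factor tends to one as $h\to0$.
\end{Theorem}

\begin{proof}
The function $\phi^k_z$ vanishes at all fine nodes outside the block of $3^k$ nodes centered at $z$. So $(1,\phi^k_z)\le3^kh$.

We claim that there are $2^k$ cells $(x_i,x_{i+1})$, with $x_i\ge z$ in this block, on which the drops $\phi^k_z(x_i)-\phi^k_z(x_{i+1})$ sum to at least one. This is clear for $k=0$. For $\phi^{k+1}_z$, take the cells chosen for $\phi^k_z$ and those chosen for $\phi^k_y$, where $y$ is the right neighbor of $z$. On the first family the sum is at least $1-w_{yz}$, because $\phi^k_y\le1$ and at most one of these cells touches the block of $y$. On the second family the sum is at least $w_{yz}$. This proves the claim. By \eqref{graph} and the Cauchy-Schwarz inequality, $c^k_{zz}\gtrsim2^{-k}h^{1-2\beta}$.

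Let $u\in V_0$ solve $\cA(u,v)=(1,v)$ for all $v\in V_0$. Testing with the interpolant of $x(1-x)$ gives $\|u\|_\cA^2\gtrsim(1+\nu)^{-1}$. Furthermore,
\[
 \sum_{k=0}^Lr_k(u)^2=\sum_{k=0}^L\sum_{z\in X_k}\frac{(1,\phi^k_z)^2}{c^k_{zz}}\lesssim\sum_{k=0}^L3^{L-k}(3^kh)^22^kh^{2\beta-1}\lesssim h^{2\beta-1-\log_32}.
\]
Put $\Delta=\|u\|_\cA^2-\|Eu\|_\cA^2$. Then $\Delta\le2\cA(u,u-Eu)$, and $u-Eu$ is the sum of all corrections in the cycle. By \eqref{drop}, their squared $D_k$-norms sum to at most $\Delta/\sigma$; the coarsest correction is included because $V_L$ is one-dimensional. The Cauchy-Schwarz inequality gives $\Delta\le4\sigma^{-1}(\varrho_1+\varrho_2)\sum_kr_k(u)^2$, and the result follows.
\end{proof}

\section{An adaptive AMG method and its cost}

The adaptive method of \cite{Y1} chooses between a basic iteration and the full hierarchy according to the size of $\tau_n^\alpha h^{-2\beta}$. Lemma \ref{stable} allows this choice to be made level by level.

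\begin{Algorithm}\label{alg2} An adaptive AMG method for \eqref{sys}.
\begin{description}
\item[Step 1] Run the Setup phase of Algorithm \ref{alg1} with the alternate splitting, giving the weight $1/2$ to each point of $\mathcal N_y$ in non-admissible rows. Stop at the first $L\ge1$ for which $\nu h_L^{2\beta}\ge1$ or $X_L$ has at most two nodes.
\item[Step 2] Apply the V(1,1)-cycle with Jacobi relaxation and $\omega=2/5$. Omit the solve on level $L$ if $\nu h_L^{2\beta}\ge1$.
\end{description}
\end{Algorithm}

The coarse matrices are dense and in general not Toeplitz, but they need not be formed.

\begin{Corollary}\label{cost}
The contraction factor of Algorithm \ref{alg2} is bounded by an absolute constant less than one. The method needs $\cO(M)$ storage. Its Setup phase and each cycle cost $\cO(LM\log M)$ operations, where
\[
 L\lesssim\log\big(2+\min(M,\tau_n^\alpha h^{-2\beta})\big).
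\]
\end{Corollary}

\begin{proof}
If $\nu h_L^{2\beta}\ge1$, then $Z_L=\emptyset$ and $v_L=0$ in Lemma \ref{stable}. So Lemma \ref{abstract} gives the contraction bound in both cases. The bound on $L$ follows from the stopping rule.

A product with $C_k=P_{k-1}^T\cdots P_0^TC_0P_0\cdots P_{k-1}$ needs $\cO(M)$ operations for the transfers and $\cO(M\log M)$ for the Toeplitz matrix $C_0$. A cycle uses a bounded number of such products per level.

By Lemma \ref{basis}, the admissibility test and \eqref{direct} need only the row sums and the three central diagonals of $C_k$. The row sums take one product. The basis functions of the current level have $\cO(M)$ nonzero nodal values in total, and these are updated in $\cO(M)$ operations. Each of the $\cO(2^{-k}M)$ required entries is a Toeplitz bilinear form in two vectors of length $\cO(2^k)$, which the FFT evaluates in $\cO((k+1)2^k)$ operations. Only the weights and the diagonals $D_k$ have to be kept.
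\end{proof}

Consequently, the energy error in \eqref{sys} is reduced by a factor $\varepsilon\le1/2$ in $\cO(M\log^2M\log(1/\varepsilon))$ operations, uniformly in the step sizes and the fractional orders.

\section{Conclusion}

We have proved that the classical AMG V-cycle for the fully discrete CR-FDE converges at a rate independent of the number of levels, the step sizes and the fractional orders. This extends the two-grid theorem of \cite{Y1} to the whole hierarchy and removes its step-size restriction. The proof rests on a stability estimate for the recursively computed direct interpolation, and it leads to an adaptive method of nearly linear cost.

The result has three limitations. The alternate splitting is prescribed, and Theorem \ref{lower} shows that some assumption on the splitting is necessary. We have not excluded non-admissible rows near the boundary, and for such rows the theorem uses the requirement in Step 1.2. Finally, the absolute constant $K_0$ has not been optimized and does not predict the iteration counts observed in \cite{Y1}.

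\end{document}
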